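# Noisy Nonadaptive Group Testing beyond Binary Splitting: A Time–Memory Lower Bound for Every Test Design under Adversarial Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Group Testing seeks up to $K$ defective items among $N$ by testing pools. For $K=\Theta(N^\alpha)$, $0<\alpha<1$, Li and Mazumdar (2024) give schemes with $O(K\log N)$ tests whose decoding time is $O(K\log N)$ under random false positives, and $O(K^{1+\epsilon})$ when false negatives also occur. They conjecture that binary splitting cannot avoid the factor $K^\epsilon$. We prove a barrier of this form for *every* test matrix in the worst-case model, where an adversary chooses the defective set and flips a constant fraction $\rho$ of the results.

(1) For every constant $\lambda\ge2$ and every matrix with at most $\lambda K\log N$ tests, a decoder that misses at most $K/2$ defectives, using time $D$ and $W\ge\log N$ bits of working memory, must satisfy $DW\ge K^{1+\epsilon}$ with $\epsilon=2^{-O(\lambda\log^2\lambda)}$. The decoder may be randomized and may use unlimited preprocessing.

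(2) The dependence on $\lambda$ is nearly optimal when $\rho$ is a small enough constant. A non-explicit scheme with $O(\log(1/\epsilon)K\log N)$ tests decodes in time $K^{1+\epsilon}$, with polylogarithmic working memory and polynomial-size read-only tables.

We also show that the barrier disappears if the adversary can only create false positives.

## 1 Introduction

*Group Testing (GT)* goes back to Dorfman [Dor43]. A test reports whether a pool contains a defective item, and in the nonadaptive version all pools are fixed in advance. We work throughout in the regime $K=\Theta(N^\alpha)$, $0<\alpha<1$, where the optimal number of tests has order $K\log N$.

Without noise, the *fast binary splitting* method of Price and Scarlett [PS20] and Cheraghchi and Nakos [CN20] attains this order in both tests and decoding time. Price, Scarlett and Tan [PST23] extended it to independently flipped results, with decoding time $O((K\log N)^{1+\epsilon})$ for fixed $\epsilon>0$. Li and Mazumdar [LM24] treated the two kinds of error separately. Their NEON schemes decode in time $O(K\log N)$ under false positives alone, and in time $O(\epsilon^{-2}K^{1+\epsilon})$, with $O(\epsilon^{-1}K\log N)$ tests, under both kinds. They conjectured that false negatives force the factor $K^\epsilon$ on binary splitting.

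A similar asymmetry appears under adversarial noise. Cheraghchi [Che09] showed that a constant fraction of adversarial errors makes $\Omega(K)$ mistakes unavoidable, so the goal there is approximate recovery. Cheraghchi and Nakos [CN20, Section 3.3] note that their fast constructions handle either kind of error but not both. A factor $K^\epsilon$ also appears in the for-all compressed sensing scheme of Gilbert, Li, Porat and Strauss [GLPS17]. To our knowledge, no lower bound valid for all designs explains such a factor.

The decoder of [LM24] for two-sided noise is a depth-first search, which can be run with very little memory. This suggests asking whether *any* design with $O(K\log N)$ tests has a near-linear-time decoder with little memory. We show that the answer is no when both the defective set and the errors are adversarial.

**Our main result** is Theorem 4.4.1. Let a matrix have at most $\lambda K\log N$ tests, for a constant $\lambda\ge2$. Suppose a decoder with time $D$ and $W\ge\log N$ bits of memory misses at most $K/2$ defectives, for every defective set and every corruption of a $\rho$ fraction of the results. Then
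$$DW\ge K^{1+\epsilon},\qquad \epsilon=2^{-O_{\alpha,\rho}(\lambda\log^2\lambda)}.$$
No structure is assumed of the matrix.

Two constructions show the limits of this bound. First, for $\rho$ below an absolute constant, Theorem 5.2.1 nearly matches it. The least overhead $\lambda$ that permits $DW\le K^{1+\epsilon}$, for small fixed $\epsilon$, therefore satisfies
$$\Omega\!\left(\frac{\log(1/\epsilon)}{(\log\log(1/\epsilon))^2}\right)\le\lambda\le O(\log(1/\epsilon)).$$
For the same $\rho$, the least overhead that permits $DW\le K\operatorname{polylog}N$ is $(\log\log N)^{1-o(1)}$. Second, Theorem 6.1.1 shows that false negatives are essential.

| Source | Noise | # Tests | Decoding |
|---|---|---|---|
| [LM24] | random, both kinds | $O(\epsilon^{-1}K\log N)$ | $D=O(\epsilon^{-2}K^{1+\epsilon})$ |
| [CN20] | adversarial, false positives | $O_\epsilon(K\log N)$ | $D=O_\epsilon(K^{1+\epsilon}\log N)$ |
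| Theorem 4.4.1 (every matrix) | adversarial, both kinds | $\le\lambda K\log N$ | $DW\ge K^{1+2^{-O(\lambda\log^2\lambda)}}$ |
| Theorem 5.2.1 | adversarial, both kinds, small $\rho$ | $O(\log(1/\epsilon)K\log N)$ | $DW\le K^{1+\epsilon}$ |
| Theorem 6.1.1 | adversarial, false positives | $O(K\log N)$ | $D=O(K\log N)$, $W=O(\log N)$ |

The first row concerns exact recovery and the others approximate recovery. The conjecture of [LM24] is about one design under random noise. Our theorem is about all designs under worst-case noise, and it bounds time multiplied by memory. Neither statement implies the other.

**Organization.** Section 2 fixes the model and collects background. Section 3 builds an adversary against an arbitrary matrix. Section 4 analyzes decoders against it and ends with the lower bound. Section 5 gives the nearly matching scheme, and Section 6 treats false positives alone.

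## 2 Preliminaries

### 2.1 Group Testing

Logarithms are to base 2. For a test matrix $A$, let $A(x)\subseteq[M]$ be the set of tests containing item $x$, and let $A(S)=\bigcup_{x\in S}A(x)$. We write $1_Z$ for the indicator vector of a set $Z$.

A *scheme* is a matrix together with a decoder. It is **$\rho$-robust** if the following holds for every $S\subseteq[N]$ with $|S|\le K$ and every $y$ that differs from $1_{A(S)}$ in at most $\rho M$ positions: with probability at least $2/3$ over its coins, the decoder on input $y$ outputs a list that misses at most $K/2$ members of $S$.

For the lower bound, a *step* reads one bit of $y$ or appends one item to a write-only list. The decoder takes at most $D$ steps and keeps $W\ge\log N$ bits between steps. All other computation is free, and may depend on the matrix, the step number and the coins. Wrong outputs are restricted only in that each costs a step.

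For the upper bounds, we count all operations on a word RAM. The design is stored in read-only tables of size $N^{O(1)}$, which do not count toward $W$.

| Symbol | Meaning |
|---|---|
| $N$, $K$ | number of items, bound on the number of defectives |
| $M$ | number of tests |
| $D$, $W$ | decoding time, bits of working memory |
| $\alpha$ | sparsity exponent, $K=\Theta(N^\alpha)$ |
| $\rho$ | fraction of results that may be flipped |
| $\ell$ | $\log N$ |

### 2.2 Background

#### 2.2.1 Binary splitting and local blocks

Binary splitting places the items at the leaves of a binary tree and assigns each node to random tests. The decoder descends through nodes whose tests are positive. The first NEON design of [LM24], which builds on Gacha [GW23], places each item in a constant number of small blocks of tests and decodes the blocks separately.

#### 2.2.2 Earlier techniques used in the lower bound

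We follow Borodin and Cook [BC82] in cutting a computation into short segments and bounding the correct outputs of each. The lists of likely tests in Section 3.4 are in the spirit of the heavy queries of Barak and Mahmoody [BM09]. Section 3.5 uses ball growing [Awe85, LR99] inside a potential argument of the kind familiar from regularity lemmas.

#### 2.2.3 Reverse hypercontractivity

The next inequality is a known form of reverse hypercontractivity [MOS13, LvHV20]. We include a proof.

**Lemma 2.2.1.** *Let $(\xi_b,z_b)$ be finitely many independent pairs of bits with $\mathbb P(z_b=v\mid\xi_b)\ge\theta\,\mathbb P(z_b=v)$ for $v=0,1$, where $0<\theta<1$. For every function $F\ge0$,*
$$\mathbb E\ln\mathbb E[F(z)\mid\xi]\ \ge\ \theta^{-1}\ln\mathbb E[F(z)^\theta].$$

*Proof.* For $t\ge0$ put $u=\theta+(1-\theta)t$ and $\varphi(t)=\ln u-(t^\theta-1)/\theta+\theta(t-1)$. Then $\varphi(1)=0$ and $\varphi'(t)=(1-\theta)/u+\theta-t^{\theta-1}$. For $t\le1$ we have $t^{1-\theta}\le u\le1$, so $\varphi'\le0$. For $t\ge1$ we have $u\le t$, so $\varphi'\ge0$ by the AM–GM inequality. Thus $\varphi\ge0$.

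Consider one pair and normalize $\mathbb EF=1$. By hypothesis, $\mathbb E[F(z)\mid\xi]=\theta+(1-\theta)\mathbb E[F(z')\mid\xi]$ for some $z'$ with the same law as $z$. Jensen's inequality and $\varphi\ge0$ bound the left side below by
$$\mathbb E\ln(\theta+(1-\theta)F)\ge(\mathbb EF^\theta-1)/\theta\ge\theta^{-1}\ln\mathbb EF^\theta.$$
For several pairs, fix the last $\xi_b$ and apply induction to the other pairs. Move the conditional expectation over the last $z_b$ outside the $\theta$-norm by the reverse Minkowski inequality, and apply the one-pair case. ∎

## 3 Lower bound: construction of the adversary

### 3.1 A first example

This subsection is motivation only.

Against binary splitting, the adversary erases a band of consecutive levels from each defective chain, and the decoder must search across the gap. Against a block design, the adversary makes a few blocks entirely positive and chooses defectives that use only those blocks.

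For a general matrix we combine the two attacks. We first jam all block-like structure, so that any large set of an item's remaining tests is spread out. We then group those tests into clusters. If the results in one cluster reveal the locations of many tests in another, the two clusters share much information. A noisy test carries little information, so this can happen at only a bounded number of scales. At some scale, few erasures disconnect the clusters.

### 3.2 Parameters

Fix a matrix with $M\le\lambda K\ell$, where $\lambda\ge2$. Let $c$ be the least integer with $\delta:=2^{-c}\le\rho/1000$, and put
$$C=c+3,\qquad\beta=\min(\alpha,1-\alpha),\qquad n=\frac{5M}K,\qquad\Lambda=\left\lceil\frac{100\lambda}{\delta\beta}\right\rceil.$$
For a large constant $C_1$, chosen in Lemma 3.5.1, put
$$G=2^{\lceil C_1\Lambda\log^2\Lambda\rceil},\qquad s_0=\left\lfloor\frac{\beta\ell}{8cG^{1/\delta}}\right\rfloor,\qquad k_*=s_0G^{1/\delta},\qquad m=\left\lceil\frac{5\lambda\ell}{s_0}\right\rceil.$$
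Let $\epsilon=2^{-C_0\lambda\log^2\lambda}$, where $C_0$ is large in terms of $C_1,\alpha,\rho$. We assume that $\epsilon\ge\ell^{-1/4}$ and that $N$ is large. Then $\lambda\le\log\ell$, and
$$s_0\ge\epsilon\ell\ge\ell^{3/4},\qquad m=o(s_0),\qquad\log m=O(\log G),\qquad2^{ck_*}\le N^{\beta/8}.\tag{1}$$
In Sections 3 and 4, constants in $O(\cdot)$ depend only on $\alpha$ and $\rho$, and not on $C_0$ or $C_1$.

### 3.3 Jamming crowded tests

For a metric $d$ on the tests, possibly taking the value $\infty$, let $\mathcal B(a,t)$ be the closed ball of radius $t$ about $a$.

**Lemma 3.3.1.** *There are item sets $S_0,X$, a test set $P\supseteq A(S_0)$ and a metric $d$, with*
$$|S_0|\le K/4,\qquad|X|\ge N^{1-\beta/4},\qquad|P\setminus A(S_0)|=o(M),$$
*such that the following hold for $\Gamma(x):=A(x)\setminus P$ and $x$ uniform in $X$.*

*(a) Always $|\Gamma(x)|\le n$ and $|\mathcal B(a,t)|\le2^{t+1}$.*

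*(b) For all tests $a,b$, possibly equal, $\mathbb P(a,b\in\Gamma(x))\le\ell^32^{-d(a,b)}/K$.*

*(c) There are subsets $\Gamma'(x)\subseteq\Gamma(x)$ with $\mathbb E|\Gamma(x)\setminus\Gamma'(x)|\le2\delta n$ and*
$$|\mathcal B(a,t)\cap\Gamma'(x)|\le\Lambda t\quad\text{for all }x\in X,\ a\in[M]\text{ and integers }t\ge s_0.\tag{2}$$

*Proof.* Form $S_0$ by $\lfloor K/4\rfloor$ greedy choices, each covering as many new tests as possible. The gains are nonincreasing and sum to at most $M$. Hence every item has at most $n$ tests outside $A(S_0)$.

Say that a pair $(X,P)$ with $P\supseteq A(S_0)$ has *rank $k$* if
$$|X|\ge N^{1-k\delta\beta/4},\qquad|P\setminus A(S_0)|\le6kM/\ell,\qquad|A(x)\setminus P|\le(1-k\delta)n\ \text{ for all }x\in X.$$
The pair $([N],A(S_0))$ has rank 0, and no rank exceeds $1/\delta$. Take a pair of maximum integer rank $k$. Add to $P$ every test $a$ with $\mathbb P(a\in A(x)\setminus P)>\ell/K$. There are at most $Kn/\ell=5M/\ell$ such tests. This fixes $P$ and $\Gamma$.

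Let $w(a,b)=K\,\mathbb P(a,b\in\Gamma(x))$, so that $\sum_bw(a,b)\le\ell n\le\ell^3/2$. Join distinct tests with $w(a,b)>0$ by an edge of length $\log(\ell^3/w(a,b))$, and let $d$ be the shortest-path metric. This gives (b). The sum of $2^{-\text{length}}$ over the $j$-edge walks from $a$ is at most $2^{-j}$. Hence $\sum_b2^{-d(a,b)}\le2$, which gives (a).

Obtain $\Gamma'(x)$ from $\Gamma(x)$ by repeatedly deleting the contents of a ball that violates (2). The radii of the balls used for $x$ sum to at most $n/\Lambda\le\delta\beta\ell/20$. Call $x$ *crowded* if more than $\delta n$ tests are deleted. It suffices to show that at most $\delta|X|$ items are crowded.

Suppose otherwise. Then $n\ge1$, so $M\ge K/5$. Select each pair $(a,t)$, with $t\ge s_0$ an integer, independently with probability $4^{-t}$. Let $P^+$ be the union of the selected balls. All the balls used for a given crowded $x$ are selected with probability at least $N^{-\delta\beta/10}$. Conditioned on this event,
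$$\mathbb E|P^+|\le4M2^{-s_0}+2N^{\delta\beta/20}\le M/(2\ell).$$
By Markov's inequality and averaging, some $P^+$ of size at most $M/\ell$ contains the deleted tests of at least
$$(\delta/2)N^{-\delta\beta/10}|X|\ge N^{-\delta\beta/4}|X|$$
crowded items. These items and $P\cup P^+$ form a pair of rank $k+1$, a contradiction. ∎

### 3.4 Cells and prediction

For $k\le k_*$ define
$$H_k(x)=\{a\in\Gamma'(x):\ |\mathcal B(a,Ck')\cap\Gamma'(x)|\ge k'\text{ for every integer }k'\in[k,k_*]\}.$$
These sets increase with $k$ and have size at most $n$. So there is $s=s_0G^j$, with $0\le j<1/\delta$, such that
$$\mathbb E|H_{Gs}(x)\setminus H_s(x)|\le\delta n.\tag{3}$$
Fix this $s$, and put $r=2Cs$ and $g=15r$.

For each $x$, choose a maximal set of *centers* $a_1,\dots,a_{m(x)}\in H_s(x)$ at pairwise distances greater than $r$. Assigning each test to a nearest center partitions $H_s(x)$ into nonempty *cells* $\Gamma_i\subseteq\mathcal B(a_i,r)$.

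The balls $\mathcal B(a_i,r/2)$ are disjoint, and each contains at least $s$ tests of $\Gamma'(x)$. Thus $m(x)\le n/s\le m$. Applying (2) to $\mathcal B(b,2r)$ also shows that
$$\text{every test }b\text{ lies in at most }4C\Lambda\text{ of the balls }\mathcal B(a_i,r).\tag{4}$$
For $m(x)<i\le m$, let $a_i$ be a dummy symbol with an empty cell and an empty ball. For $I\subseteq[m]$ write $\Gamma_I=\bigcup_{i\in I}\Gamma_i$ and $\mathcal B_I=\bigcup_{i\in I}\mathcal B(a_i,r)$.

Let $x$ be uniform in $X$, and let $z$ have independent $\mathrm{Ber}(\delta)$ entries. For nonempty $I$, the *view* of $I$ is
$$U_I=\Big((a_i)_{i\in I},\ (1_{\Gamma_I}\oplus z)|_{\mathcal B_I}\Big).$$
For $j\notin I$, the list
$$\mathcal L_{I,j}(u)=\{b\in[M]:\ \mathbb P(a_j=b\mid U_I=u)\ge2^{-g}\}$$
has at most $2^g$ members. We say that **$I$ predicts $j$ for $x$** if
$$\mathbb P\big(a_j\in\mathcal L_{I,j}(U_I)\mid x\big)\ge2^{-g}.$$
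This property depends on $x$ and not on the noise.

To measure information we use less noisy views that are independent given $x$. Put $\delta'=\delta/(8C\Lambda)$, take independent $\mathrm{Ber}(\delta')$ vectors $z^i$, and let
$$V_i=\Big(a_i,\ (1_{\Gamma_i}\oplus z^i)|_{\mathcal B(a_i,r)}\Big),\qquad V_I=(V_i)_{i\in I}.$$
Let $\mu_I^x$ be the law of $V_I$ given $x$, and let $\mu_I$ be its average over $x$. With $\mathrm{KL}$ denoting relative entropy in bits, define
$$f_x(I)=\mathrm{KL}(\mu^x_I\,\|\,\mu_I)-\log K.$$

**Lemma 3.4.1.** *All but a $o(1)$ fraction of $x\in X$, called typical, satisfy the following for all $i\in[m(x)]$ and all disjoint nonempty $I,J\subseteq[m(x)]$.*

*(a) $f_x(I)\ge-s$.*

*(b) $f_x(\{i\})\le2s+|\Gamma_i|\log(1/\delta')$.*

*(c) If $j,j'\in J$, possibly equal, are each predicted by a subset of $I$, then*
$$f_x(I\cup J)\le f_x(I)+f_x(J)-d(a_j,a_{j'})+O(s).$$

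*Proof.* Given $x$, a center $a_i$ is deterministic, while its value has probability at most $\ell^3/K$ under $\mu_I$. Data processing gives (a).

For the other parts we change the reference measure. Let $Q$ be a sub-probability measure that does not depend on $x$. The quantity $\mathbb E[Q(V_I)/\mu_I(V_I)\mid x]$ has mean at most 1 over $x$. By Markov's and Jensen's inequalities, all but a $2^{-s}$ fraction of $x$ satisfy
$$\mathrm{KL}(\mu_I^x\|\mu_I)\le\mathrm{KL}(\mu_I^x\|Q)+s.\tag{5}$$
We use (5) for at most $m+6^mm^2=2^{o(s)}$ choices of index set and measure, all specified below. Call $x$ typical if all these instances hold.

For (b), let $Q$ choose a uniform center and fill its ball with $\mathrm{Ber}(\delta')$ bits. The divergence from $Q$ is at most $\log M+|\Gamma_i|\log(1/\delta')$, and $\log(M/K)\le s$.

For (c), let $I_1,I_2\subseteq I$ predict $j,j'$ respectively. We first generate $U_{I_1}$ from $V_I$ without knowing $x$. At each $b\in\mathcal B_{I_1}$, take the XOR of the bits at $b$ in those views $V_i$, $i\in I_1$, whose balls contain $b$. The cells are disjoint, so the result is $1_{\Gamma_{I_1}}(b)\oplus\xi_b$ for a noise bit $\xi_b$. Its mean $p_b$ is determined by the centers, and $p_b\le\delta/2$ by (4). Now flip the result with probability $(\delta-p_b)/(1-2p_b)\in[\delta/2,\delta]$. The total noise $z_b$ is $\mathrm{Ber}(\delta)$. Given $x$, the pairs $(\xi_b,z_b)$ satisfy Lemma 2.2.1 with $\theta=\delta/2$.

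Using this procedure, define
$$Q_1(b\mid v)=2^{-g}\,\mathbb P\big(b\in\mathcal L_{I_1,j}(U_{I_1})\mid V_I=v\big).$$
It sums to at most 1 over $b$. Apply Lemma 2.2.1 to the indicator of $a_j(x)\in\mathcal L_{I_1,j}(U_{I_1})$. Since $I_1$ predicts $j$, we get
$$\mathbb E[-\log Q_1(a_j\mid V_I)\mid x]\le g+2g/\delta=O(s).$$
Define $Q_2$ in the same way from $I_2$ and $j'$. Then set
$$Q(v_I,v_J)=\mu_I(v_I)\,Q_1(a_j\mid v_I)\,Q_2(a_{j'}\mid v_I)\,\frac{\mu_J(v_J)}{\mu_J(a_j,a_{j'})}.$$
Here $a_j,a_{j'}$ are read from $v_J$, the denominator is their marginal probability, and $Q=0$ if either is a dummy. This is a sub-probability measure depending only on $(I,J,I_1,I_2,j,j')$. Since $V_I$ and $V_J$ are independent given $x$,
$$\mathrm{KL}(\mu^x_{I\cup J}\|Q)\le f_x(I)+f_x(J)+2\log K+\log\mu_J(a_j,a_{j'})+O(s).$$
Lemma 3.3.1(b) gives $\mu_J(a_j,a_{j'})\le\ell^32^{-d(a_j,a_{j'})}/K$. Together with (5), this proves (c). ∎

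### 3.5 Erasing the links between clusters

Fix a typical $x$, a partition of $[m(x)]$ into *clusters*, and an integer $k$. Cell $j$ is **exposed** if there is a cluster $I\not\ni j$ such that some subset of $I$ predicts $j$ and $d(\Gamma_I,\Gamma_j)\le Ck$. The distance between two sets is the least distance between their members.

**Lemma 3.5.1.** *For every typical $x$ there are a partition and an integer $k=k(x)\in[6r,Gs]$ such that every cluster has $|\Gamma_I|<k$, and the exposed cells have total size at most $\delta n$.*

*Proof.* Put $R=\lceil4\log(m+1)\rceil$, and define
$$\Delta_u=6r(10RC\Lambda)^u,\qquad k_u=\Lambda\Delta_u+1.$$
Start in round 0 with singleton clusters. In round $u$, every $\Gamma_I$ will have diameter at most $\Delta_u$, and hence size less than $k_u$ by (2). Stop if the cells exposed for $k_u$ have total size $E\le\delta n$.

*Coarsening.* Otherwise form a multigraph on the clusters. For each exposed cell $j$, add one edge of weight $|\Gamma_j|$ between its cluster and one cluster that exposes it. The total weight is $E$.

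Pick a vertex, and grow a breadth-first ball until the weight leaving it is at most a quarter of the quantity (weight inside) $+\,E/m$. Each growth step multiplies that quantity by at least $5/4$, so the final radius is at most $R$. Remove the ball and repeat on the remaining graph. There are at most $m$ balls, so the edges between different balls weigh at most $E/2$.

Merge the clusters in each ball. The new diameters are at most $(2R+1)\Delta_u+2RCk_u\le\Delta_{u+1}$.

*Potential.* Let $\Phi=\sum_If_x(I)$, summed over the current clusters. By Lemma 3.4.1, $\Phi\le O(n\log\Lambda)$ initially and $\Phi\ge-n$ always.

Perform each merge by adding one cluster at a time, in breadth-first order. Suppose one such step joins $I$ and $J$, with edges of total weight $\omega>0$ between them. After exchanging the names if necessary, cells in $J$ of total size at least $\omega/2$ are each predicted by a subset of $I$. Let $j$ be one of them, and let $j'$ be the one whose center is farthest from $a_j$. All these cells lie in $\mathcal B(a_j,d(a_j,a_{j'})+r)$, so (2) gives
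$$d(a_j,a_{j'})\ge\frac{\omega}{2\Lambda}-r-1.$$
By Lemma 3.4.1(c), the step lowers $\Phi$ by at least $\omega/(2\Lambda)-O(s)$.

In each round the weights $\omega$ sum to at least $\delta n/2$. Over all rounds there are at most $n/s$ steps, so the $O(s)$ terms total $O(n)$. After $L$ rounds we thus have $L\delta n/(4\Lambda)\le O(n\log\Lambda)$. The process therefore stops in some round $L=O(\Lambda\log\Lambda)$.

Finally, (1) gives $R=O(C_1\Lambda\log^2\Lambda)$, so
$$\log(k_L/s)=O\big(\Lambda\log\Lambda\,(\log\Lambda+\log C_1)\big).$$
This is at most $\log G$ once the constant $C_1$ is large enough. ∎

We can now define the tests of $x$ that the adversary keeps. For typical $x$, use the partition of Lemma 3.5.1 and set
$$\psi(x)=\Gamma'(x)\setminus\Big[\big(H_{Gs}(x)\setminus H_s(x)\big)\cup\bigcup_{j\text{ exposed}}\Gamma_j\Big].$$
For other $x$, set $\psi(x)=\varnothing$. Lemma 3.3.1(c), inequality (3), and Lemmas 3.4.1 and 3.5.1 give
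$$\mathbb E|\Gamma(x)\setminus\psi(x)|\le5\delta n.\tag{6}$$

## 4 Lower bound: analysis of the decoder

### 4.1 The random input

Draw $x_1,\dots,x_{\lceil3K/4\rceil}$ independently and uniformly from $X$. Let $S$ consist of these items and $S_0$. With $z$ an independent $\mathrm{Ber}(\delta)$ vector, give the decoder
$$y=1_{P\cup\bigcup_q\psi(x_q)}\oplus z.$$
The *halo* of $x$ is $\bigcup_{a\in\Gamma(x)}\mathcal B(a,r)$. It contains $\psi(x)$ and every $\mathcal B_I$.

**Lemma 4.1.1.** *With probability at least $0.9$, all of the following hold: $y$ differs from $1_{A(S)}$ in at most $\rho M$ positions; at least $0.7K$ distinct items are drawn; and the halo of each $x_q$ meets the halos of fewer than $2^{4r}$ other draws.*

*Proof.* By (6), the expected number of differences is at most $o(M)+5\delta nK+\delta M\le27\delta M$. So the first claim fails with probability at most $0.027$. The expected number of repeated draws is at most $K^2/|X|=o(K)$.

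By Lemma 3.3.1, the number of halos containing a given test is binomial with mean at most $2^{r+1}\ell^3$. A Chernoff bound and a union bound show that, with probability $1-o(1)$, it is below $2^{2r}$ for every test. Each halo has at most $n2^{r+1}\le2^{2r}$ tests, which gives the last claim. ∎

### 4.2 Three types of witness

Put $h=2^{6r}$. Since $6r\le Gs\le k_*$, (1) gives $h\le N^{\beta/8}$.

Consider a deterministic decision tree that takes at most $h$ steps. A tree remembers its answers, so we may assume that it never reads a test twice. A *touch* of $x$ is a step that reads a test in $\psi(x)$. We define three types of *witness* for $x$ in a run.

**Type 1: Early output**, with parameter $t'$. Step $t'$ outputs $x$, and fewer than $k_*$ touches of $x$ precede it.

**Type 2: Distant pair**, with parameters $(k,t,t')$, where $6r\le k\le k_*$. Steps $t<t'$ are among the first $k$ touches of $x$, and their tests are at distance more than $Ck$.

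**Type 3: Unpredicted exit**, with parameters $(I,i,j,t,t')$, where $i\in I\subseteq[m]$, $j\in[m]\setminus I$ and $t<t'$. All of the following hold.

- $\Gamma_I\subseteq\psi(x)$, and $I$ does not predict $j$ for $x$.
- Step $t$ is the first read in $\mathcal B_I$, and its test lies in $\mathcal B(a_i,r)$.
- Every touch before step $t'$ lies in $\Gamma_I$.
- Step $t'$ reads a test in $\mathcal B(a_j,r)$.

**Lemma 4.2.1.** *Every $x\in X$ that is output has a witness.*

*Proof.* Suppose $x$ has no witness of type 1 or 2. Then it is touched at least $k_*$ times, so it is typical. For every $k'\in[6r,k_*]$, its first $k'$ touches are pairwise within distance $Ck'$.

Since $k(x)\le Gs$, the first $k(x)$ touches lie in $H_{Gs}(x)$. By the definition of $\psi$, they lie in cells that are not exposed.

Let $I^+$ be the cluster of the first touch, and let $I$ consist of its unexposed cells. Since $|\Gamma_I|<k(x)$, one of the first $k(x)$ touches lies outside $\Gamma_I$. Let the earliest such touch be step $t'$, in cell $j$. This cell is unexposed, so $j\notin I^+$. It is within distance $Ck(x)$ of $\Gamma_{I^+}$, so it would be exposed if $I$ predicted $j$. Hence $I$ does not predict $j$. The first read in $\mathcal B_I$ precedes $t'$, and supplies $t$ and $i$. ∎

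### 4.3 Probability analysis

**Lemma 4.3.1.** *Fix a tree and an integer $p\ge1$. With probability at least $1-3\cdot2^{-p}$, there are no $p$ distinct indices $q$ whose items $x_q$ have pairwise disjoint halos and witnesses of the same type.*

*Proof.* Fix the type, the $p$ indices, and the witness parameters of each index. Below, $q$ ranges over these indices. Condition on all other draws, and let $P'$ be the union of $P$ and their sets $\psi$. We compare the real run with experiments in which $x_q$ enters the input late.

*Types 1 and 2.* For type 1, put $k_q=k_*$. In the *delayed experiment*, a read of $b$ at step $u$ returns
$$z_b\oplus1\Big[b\in P'\cup\bigcup_{q:\,t'_q\le u}\psi(x_q)\Big].\tag{7}$$
Fix the items and a sequence of answers exhibiting all $p$ witnesses. The law of an answer differs between the real and delayed experiments only at a touch of some $x_q$ before step $t'_q$. There are at most $\sum_qk_q$ such touches, and each changes the probability by a factor of at most $1/\delta=2^c$.

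In the delayed experiment, $x_q$ is unused until the action at step $t'_q$ has been determined. Reveal $z$, and then the items in increasing order of $t'_q$. For type 1, $x_q$ equals the output item with conditional probability at most $1/|X|$. For type 2, Lemma 3.3.1(b) bounds the conditional probability that $\Gamma(x_q)$ contains the two distant tests by $\ell^32^{-Ck_q}/K$.

Summing over indices and parameters bounds the two probabilities by
$$\left(\frac{Kh2^{ck_*}}{|X|}\right)^p\qquad\text{and}\qquad\Big(h^2k_*\ell^3\max_{k\ge6r}2^{(c-C)k}\Big)^p.$$
The first base is $O(N^{-\beta/2})$, and the second is at most $\ell^4/h$. Both are below $1/2$.

*Type 3.* Let $U_q$ be the view of $I_q$ for $x_q$, generated with its own independent noise. Modify the delayed experiment as follows. If $b\notin P'$ and some $q$ has $t_q\le u<t'_q$ and $b\in\mathcal B_{I_q}(x_q)$, answer with the bit of $U_q$ at $b$, using the least such $q$. Otherwise answer by (7).

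Fix items with disjoint halos and a sequence of answers exhibiting all $p$ witnesses. We claim that this sequence has the same probability in the real and modified experiments. Every read uses a fresh $\mathrm{Ber}(\delta)$ bit, so it is enough to compare the noiseless values. They agree for tests in $P'$ and for tests in none of the $p$ halos. For any other test, only the item $x_q$ whose halo contains it matters:

- Before step $t_q$, both values are 0.
- From step $t_q$ to step $t'_q-1$, both indicate membership in $\Gamma_{I_q}$.
- From step $t'_q$ on, both indicate membership in $\psi(x_q)$.

This proves the claim.

We may therefore work in the modified experiment, with independent items, and keep only two consequences of each witness.

- $E_q$: step $t_q$ reads a test within distance $r$ of $a_{i_q}(x_q)$.
- $E'_q$: step $t'_q$ reads a test within distance $r$ of $a_{j_q}(x_q)$, and $I_q$ does not predict $j_q$ for $x_q$.

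Reveal $z$ at the start. Reveal $U_q$ once the action at step $t_q$ is determined, and $x_q$ once the action at step $t'_q$ is determined, breaking ties in a fixed order. Define
$$\kappa_q=2^{r+1-g}+\mathbb P\big(a_{j_q}\in\mathcal L_{I_q,j_q}(U_q)\text{ and }I_q\text{ does not predict }j_q\ \big|\ U_q\big).$$
Just before $x_q$ is revealed, its conditional law is its law given $U_q$. A ball of radius $r$ has at most $2^{r+1}$ tests, and each test outside the list equals $a_{j_q}$ with probability below $2^{-g}$. Hence
$$\mathbb P(E'_q\mid\text{past})\le\kappa_q.$$

Just before $U_q$ is revealed, $(x_q,U_q)$ is independent of the past. Given the past, $E_q$ has probability at most $2^{r+1}\ell^3/K$. It is determined by $U_q$, and it is also determined by $x_q$. For any $x_q$ for which $I_q$ does not predict $j_q$, the list contains $a_{j_q}$ with probability below $2^{-g}$. Therefore
$$\mathbb E[1_{E_q}\kappa_q\mid\text{past}]\le\frac{2^{r+1}\ell^3}K\big(2^{r+1-g}+2^{-g}\big)\le\pi:=\frac{2^{2r+3-g}\ell^3}K.$$

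Multiply the factors $1_{E_q}\kappa_q/\pi$ and $1_{E'_q}/\kappa_q$ in the order of revelation. Each has conditional expectation at most 1. So all $2p$ events occur with probability at most $\pi^p$. Summing over indices and parameters, and using $g=15r$ and (1), gives
$$\big(K2^mm^2h^2\pi\big)^p=\big(2^{m+3-r}m^2\ell^3\big)^p\le2^{-p}.\qquad∎$$

### 4.4 Summary of the lower bound

**Theorem 4.4.1.** *Fix $0<\alpha<1$ and $0<\rho<1/2$, and let $K=\Theta(N^\alpha)$. There is a constant $C_0=C_0(\alpha,\rho)$ such that the following holds for all large $N$. Let $\lambda\ge2$, possibly depending on $N$, and suppose that*
$$\epsilon:=2^{-C_0\lambda\log^2\lambda}\ge(\log N)^{-1/4}.$$
*Then every $\rho$-robust scheme with at most $\lambda K\log N$ tests, $D$ steps and $W\ge\log N$ bits of working memory satisfies*
$$DW\ge K^{1+\epsilon}.$$

*Proof.* We may assume $D\le N^2$. By Lemma 4.1.1 and averaging, we can fix the coins so that, with probability at least $0.6$ over the random input, the conclusions of that lemma hold and the decoder succeeds. On this event it outputs at least $K/5$ of the drawn items. In particular, $D\ge K/5\ge h$.

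Cut the computation into $\lceil D/h\rceil\le2D/h$ segments of at most $h$ steps. A segment number and a starting memory state determine a decision tree, so there are at most $N^22^W$ trees. Take $p=W+3\lceil\ell\rceil\le5W$. With probability at least $1-3/N$, the conclusion of Lemma 4.3.1 holds for all these trees.

Fix an input on which both events occur. Suppose a segment outputs $x_q$ for $3p2^{4r}$ indices $q$. By Lemma 4.2.1, at least $p2^{4r}$ of them have witnesses of one type. By Lemma 4.1.1, we can greedily select $p$ of those with pairwise disjoint halos, a contradiction. Hence
$$\frac K5\le\frac{2D}h\cdot3p2^{4r}\le30DW2^{-2r}.$$
By (1), $DW\ge K2^{2r}/150\ge K2^{s_0}\ge KN^\epsilon\ge K^{1+\epsilon}$. ∎

**Corollary 4.4.1.** *For the same $\alpha,\rho,K$, every $\rho$-robust scheme with $DW\le K\operatorname{polylog}N$ has*
$$M=\Omega\!\left(K\log N\cdot\frac{\log\log N}{(\log\log\log N)^2}\right).$$

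*Proof.* Take $\lambda$ to be a small constant multiple of $\log\ell/(\log\log\ell)^2$. Then $\epsilon\ge\ell^{-1/4}$, so $K^\epsilon$ exceeds every power of $\ell$. ∎

## 5 A nearly matching scheme

The lower bound charges a design for linking an item's tests at each scale. We now pay this cost explicitly, with $O(K\log N)$ tests per scale.

The ingredients have precedents. Two-layer hashing and coded linking information are used in [GLPS17], related links in [LNNT16], and a recursion tree with a cost per level in [NPR11]. The auxiliary symbols of Sections 3 and 4 are reused with new meanings.

### 5.1 Testing procedure

There are constants $C'$ and $0<\tau\le1/4$ such that, for every $t$, some binary code maps $t$ bits to $C't$ bits and corrects a $\tau$ fraction of errors, with polynomial-time encoding and decoding [Jus72]. Put $\eta=\tau/40$.

Let $s$ be an integer between a large absolute constant $s_1$ and $\ell$. Let $m=2^J$ be the least power of two with $sm\ge12\ell/\eta$, and put $\kappa=\lceil\log K\rceil$.

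Take a complete binary tree with $m$ leaves, and let $|v|$ be the number of leaves below node $v$. Each item $x$ gets a *name* $F_v(x)$ of $\kappa+s|v|$ bits at each node. The root name is $x$, padded with zeros. For a child $v$ of $u$, fix a permutation $\pi_v$ of the strings of length $\kappa+s|u|$, and write
$$\pi_v(F_u(x))=(F_v(x),G_v(x)).$$
Thus $F_v(x)$ and the $s|v|$ bits of $G_v(x)$ determine the parent name. Encode $G_v(x)$, and give one piece of $C's$ bits to each leaf below $v$.

At leaf $i$, the *address* of $x$ is $(i,F_i(x))$. Its *label* is this address together with the $J$ pieces given to that leaf. There are $Km2^{O(sJ)}$ possible labels. Assign $d$ tests to each possible label, and put each item in all the tests of its $m$ labels.

**Lemma 5.1.1.** *For some $d=O(sJ)$ and an absolute constant $C_2$, the permutations and an assignment to $M=C_2dKm$ tests can be chosen so that:*

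*(a) every set $T$ of at most $2K$ items has at least $m|T|-\eta Km$ distinct addresses;*

*(b) every set $Z$ of at most $2Km$ labels has at least $d|Z|-\eta dKm$ distinct tests.*

*Proof.* (a) Choose the permutations independently and uniformly. Fix $T$ and order its items. Say that $x$ has a *fresh collision* at $v$ if its name at $v$ equals that of an earlier item, while its name at the parent of $v$ is new.

Reveal the permutations from the root downward, one item at a time. A fresh collision has conditional probability at most
$$\frac{2K\,2^{s|v|}}{2^{\kappa+2s|v|}-2K}\le4\cdot2^{-s|v|}.$$
Let $Y$ be the sum of $|v|$ over all fresh collisions. Root names are distinct, so $Y$ bounds the number of repeated addresses. For $s\ge s_1$,
$$\mathbb E\,2^{sY/2}\le(1+4\cdot2^{-s/2})^{4Km}\le2^{\eta sKm/4}.$$
Hence $\mathbb P(Y>\eta Km)\le2^{-\eta sKm/4}\le N^{-3K}$. There are at most $N^{2K}$ nonempty sets $T$, so a union bound gives (a).

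(b) Choose the tests independently and uniformly. For fixed $Z$, each of at most $2dKm$ choices repeats an earlier one with probability at most $2/C_2$. More than $\eta dKm$ repeats occur with probability at most $2^{2dKm}(2/C_2)^{\eta dKm}$, which is at most $2^{-dKm}$ for large $C_2$. There are $2^{O(sJKm)}$ sets $Z$, so a suitable $d=O(sJ)$ suffices. ∎

### 5.2 Decoding algorithm and analysis

A label is *accepted* if at least half of its $d$ tests, counted with multiplicity, are positive. To *look up* an address, try all $2^{O(sJ)}$ labels with that address. Return the accepted label if it is unique, and a default label otherwise.

**Algorithm 1: Decoding.** For every possible address $(i,F)$:

1. Set $v=i$.
2. While $v$ is not the root:
   - From the name $F$ at $v$, compute the addresses at all leaves below $v$, and look them up.
   - Decode the pieces belonging to $v$ to a string $G$.
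   - Replace $F$ by $\pi_v^{-1}(F,G)$, and $v$ by its parent.
3. If $F$ is the root name of an item $x$, and at least half of the labels of $x$ are accepted, output $x$.

To avoid duplicates, output $x$ only from the first of its $m$ addresses that leads to it. Checking this costs a further factor $m$. The total time is $K2^{O(sJ)}\operatorname{polylog}N$, and the working memory is $\operatorname{polylog}N$.

Put $\rho_0=\eta/C_2$, so that at most $\eta dKm$ results are flipped. Call a label *true* if it belongs to a defective, and *false* otherwise.

*Label errors.* Let $Z$ be a set of at most $Km$ accepted false labels. Apply Lemma 5.1.1(b) to $Z$ together with the true labels. It shows that $Z$ has at least $d|Z|-\eta dKm$ tests outside $A(S)$. At most $d|Z|/2$ of them are negative, and at most $\eta dKm$ are positive. Thus $|Z|\le4\eta Km$, and so at most $4\eta Km$ false labels are accepted in all.

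Likewise, the set $Z$ of rejected true labels has at least $d|Z|/2-\eta dKm$ distinct negative tests, all of which were flipped. So again $|Z|\le4\eta Km$.

*Missed defectives.* Call a pair $(x,i)$, with $x\in S$, *bad* if looking up its address does not return its label. By Lemma 5.1.1(a), at most $2\eta Km$ pairs share an address with another pair. Each label error spoils at most one of the remaining pairs. So there are at most $10\eta Km$ bad pairs, and all but $10\eta K/\tau=K/4$ defectives have at most $\tau m$ bad leaves.

For such a defective, descend from the root, always choosing the child with fewer bad leaves. Every node on this path has at most a $\tau$ fraction of bad leaves below it. Starting from the leaf reached, every decoding in step 2 is correct, and $x$ passes step 3.

*Wrong outputs.* Suppose a set $T$ of $\lceil K/2\rceil$ non-defectives is output. By Lemma 5.1.1(a) applied to $S\cup T$, the items of $T$ have at least $m|T|/2-\eta Km>4\eta Km$ distinct accepted false labels. This is impossible.

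*Parameters.* We have $M=O(K\ell J)$ and $J=O(\log(2\ell/s))$. Taking $s=s_1$ gives $J=O(\log\ell)$. For fixed $\epsilon$, take instead $s=\lfloor c'\epsilon^2\ell\rfloor$ with $c'=c'(\alpha)$ small. Then $J=O(\log(1/\epsilon))$, and the factor $2^{O(sJ)}$ is at most $K^{\epsilon/2}$. This proves the following.

**Theorem 5.2.1.** *There is an absolute constant $\rho_0>0$ such that, for $K=\Theta(N^\alpha)$ with $0<\alpha<1$, and for large $N$, there exist $\rho_0$-robust schemes with:*

*(i) $M=O(\log(1/\epsilon)K\log N)$ and $DW\le K^{1+\epsilon}$, for each fixed $0<\epsilon\le1/2$;*

*(ii) $M=O(K\log N\log\log N)$ and $D\le K\operatorname{polylog}N$.*

*The decoders are deterministic, use $W=\operatorname{polylog}N$ and read-only tables of size $N^{O(1)}$, and output at most $K/2$ non-defectives.*

Together with Theorem 4.4.1 and Corollary 4.4.1, this gives the two-sided estimates in the introduction.

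## 6 Adversarial false positives only

### 6.1 Binary splitting with one shared set of tests

This construction is a small modification of [CN20, PS20], with the tree-counting proof of [CN20]. All levels share the same tests, so the adversary cannot concentrate on one level.

Fix $\rho<1$, and assume $N$ is a power of two. Take the complete binary tree on the items, and extend each leaf by a chain of $\ell$ nodes, as in [PST23, LM24]. Choose a constant $d$ with $((1+\rho)/2)^d\le1/16$, and put $M=\lceil2d(2\ell+1)K/(1-\rho)\rceil$. Assign each node, with all the items it represents, to $d$ independent uniform tests.

A node *passes* if all its tests are positive. The decoder searches depth-first from the root through passing nodes, and outputs an item when it completes that item's chain. With no false negatives, every defective is output.

The defectives occupy at most $(1-\rho)M/2$ tests, so at most $(1+\rho)M/2$ results are positive. For any fixed positive set of at most that size, nodes pass independently with probability at most $1/16$. There are at most $2^M$ positive sets, and at most $4^M$ subtrees with $M$ nodes that contain the root. So, with probability at least $1-2^{-M}$, no such subtree passes for any such positive set.

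For such a design the search takes $O(M)$ time and completes at most $M/\ell$ chains. It stores only its current node and its direction of travel. We obtain the following.

**Theorem 6.1.1.** *For every fixed $\rho<1$, there is a scheme with $M=O(K\log N)$, $D=O(K\log N)$, $W=O(\log N)$ and read-only tables of size $N^{O(1)}$, with the following property. For every $S$ with $|S|\le K$, and every result vector with at most $\rho M$ false positives and no false negatives, it outputs a superset of $S$ of size $O(K)$.*

## 7 Conclusions and Remarks

Under worst-case noise, the gap that Li and Mazumdar observed between the two kinds of error holds for all designs, as long as the decoder has $K^{o(1)}$ working memory. With $O(K\log N)$ tests, false positives alone allow time $O(K\log N)$. Adding false negatives forces time $K^{1+\Omega(1)}$. For small $\rho$, the cost of lowering the exponent to $1+\epsilon$ is a factor $(\log(1/\epsilon))^{1-o(1)}$ in the number of tests.

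Two features of the lower bound cannot simply be dropped. One is the worst-case model: with a random defective set and independent noise, most defectives can be found block by block with $O(K\log N)$ tests and time [CJBJ17]. The other is the memory factor: since we charge only for reads and outputs, a decoder that stores all the results needs only $M+O(K)$ steps.

Two questions remain open. Can the factor $\log^2\lambda$ in Theorem 4.4.1 be removed? And can a decoder with large memory run in time $K\operatorname{polylog}N$ on $O(K\log N)$ tests under worst-case noise?

## References

[Awe85] B. Awerbuch. Complexity of network synchronization. *J. ACM*, 32(4), 1985.

[BC82] A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.*, 11(2), 1982.

[BM09] B. Barak and M. Mahmoody. Merkle puzzles are optimal. *CRYPTO*, 2009.

[Che09] M. Cheraghchi. Noise-resilient group testing: limitations and constructions. *FCT*, 2009. arXiv:0811.2609.

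[CJBJ17] S. Cai, M. Jahangoshahi, M. Bakshi, and S. Jaggi. Efficient algorithms for noisy group testing. *IEEE Trans. Inf. Theory*, 63(4), 2017.

[CN20] M. Cheraghchi and V. Nakos. Combinatorial group testing and sparse recovery schemes with near-optimal decoding time. *FOCS*, 2020. arXiv:2006.08420.

[Dor43] R. Dorfman. The detection of defective members of large populations. *Ann. Math. Statist.*, 14(4), 1943.

[GLPS17] A. C. Gilbert, Y. Li, E. Porat, and M. J. Strauss. For-all sparse recovery in near-optimal time. *ACM Trans. Algorithms*, 2017. arXiv:1402.1726.

[GW23] V. Guruswami and H.-P. Wang. Nonadaptive noise-resilient group testing with order-optimal tests and fast-and-reliable decoding. arXiv:2311.08283.

[Jus72] J. Justesen. A class of constructive asymptotically good algebraic codes. *IEEE Trans. Inf. Theory*, 18(5), 1972.

[LM24] X. Li and A. Mazumdar. Noisy nonadaptive group testing with binary splitting: new test design and improvement on Price-Scarlett-Tan's scheme. arXiv:2410.14566.

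[LNNT16] K. G. Larsen, J. Nelson, H. L. Nguyen, and M. Thorup. Heavy hitters via cluster-preserving clustering. *FOCS*, 2016.

[LR99] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 46(6), 1999.

[LvHV20] J. Liu, R. van Handel, and S. Verdú. Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.*, 2020.

[MOS13] E. Mossel, K. Oleszkiewicz, and A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.*, 23, 2013.

[NPR11] H. Q. Ngo, E. Porat, and A. Rudra. Efficiently decodable error-correcting list disjunct matrices and applications. *ICALP*, 2011.

[PS20] E. Price and J. Scarlett. A fast binary splitting approach to non-adaptive group testing. *RANDOM*, 2020. arXiv:2006.10268.

[PST23] E. Price, J. Scarlett, and N. Tan. Fast splitting algorithms for sparsity-constrained and noisy group testing. *Information and Inference*, 12(2), 2023.
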